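# A Sharp Smoothness Threshold for Small-Radius Saddle Points in Wasserstein Robust Estimation with Compactly Supported Nominal Priors

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies minimax mean square error estimation in the model $y=Hx+w$, where $x$ and $w$ are independent and their distributions range over two type-2 Wasserstein balls. For nondegenerate Gaussian nominal distributions, Ding, Song, Niu, Cao and Shi proved that a saddle point exists when the radii are small. We construct one pair of scalar nominal densities, arbitrarily close to the standard Gaussian, that has no saddle point along a sequence of radii tending to zero.

We then determine how much smoothness restores the conclusion. We assume that $H$ has full row rank, the nominal prior density has compact support, the nominal noise density is positive, and the nominal conditional risks satisfy a nondegeneracy condition. If the prior density and the logarithm of the noise density are $M$-Lipschitz, a saddle point exists for radii up to order $M^{-2}$. If they are only $s$-Hölder, the duality gap for radii at most $\rho\le1$ is $O(\rho^{\theta(s)})$, where
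$$\theta(s)=\max\left\{\frac{4s}{1+s},\ \frac{2s}{1-s}\right\},\qquad 0<s<1.$$
Scalar examples show that both $M^{-2}$ and $\theta(s)$ are optimal. They also show that Lipschitz continuity cannot be replaced by any modulus of continuity $\omega$ with $\omega(t)/t\to\infty$ as $t\to0$.

## 1 Introduction

Distributionally robust estimation is a game in which a statistician chooses an estimator and nature chooses a distribution close to a nominal one. If the game has a saddle point, the robust estimator is the Bayes estimator of a least favorable distribution. Saddle points are known for a Kullback–Leibler ball [3] and for a Wasserstein ball [4] around a jointly Gaussian model. Existence for more general optimal transport balls is studied in [5]. All these uncertainty sets are convex.

Convexity is lost when the parameter and the noise must be independent. Nguyen et al. [2] introduced the estimation problem with one Wasserstein ball for each of them, and analyzed it for Gaussian and elliptical nominal distributions. Convex relaxations of such product sets, for general losses, appear in [6, 7]. Ding et al. [1] showed that the Gaussian problem can fail to have a saddle point. They also proved [1, Theorem 3.7] that it has one if the nominal covariances are positive definite and
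$$\rho_x\rho_w\le\lambda_{\min}^{1/2}(\hat\Sigma_x)\,\lambda_{\min}^{1/2}(\hat\Sigma_w).\tag{1}$$

It is natural to expect that small radii suffice for other nominal densities too. For a smooth loss, a small radius acts like a large transport penalty, which makes nature's problem strongly concave [9]. To first order, nature then moves mass along the gradient of the loss [8]. However, the loss here contains the Bayes estimator, whose smoothness depends on the distribution that nature chooses. To our knowledge, neither a general small-radius existence theorem nor a rate for the duality gap was available outside the elliptical case.

The contributions of this paper are the following.

- **A counterexample next to the Gaussian model.** For every modulus $\omega$ with $\omega(t)/t\to\infty$, we construct a scalar nominal pair with that modulus and with no saddle point along a sequence of radii tending to zero. The pair is arbitrarily close to the standard Gaussian pair (Theorem 4.6). Hence (1) does not extend to any Wasserstein neighborhood of that pair, even with a smaller positive right-hand side.
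- **Existence and a gap bound.** Let $H$ have full row rank, and let the nominal pair have a compactly supported prior, a positive noise density and nondegenerate conditional risks (Assumption 1). With Lipschitz constant $M$, a saddle point exists for radii up to $cM^{-2}$. With Hölder exponent $s<1$, the duality gap is $O(\rho^{\theta(s)})$ (Theorem 3.4).
- **Matching lower bounds.** Under the same assumption, the order $M^{-2}$ and the exponent $\theta(s)$ are optimal already in the scalar model (Theorem 4.5). In particular, the worst-case rate changes form at $s=1/3$.

Section 2 formulates the problem. Section 3 proves the existence theorem and the upper bound. Section 4 constructs the examples, and Section 5 concludes.

**Notation:** We write $\|\cdot\|$ for the Euclidean or operator norm, $B_K$ for the closed ball of radius $K$ about the origin, and $H^\dagger$ for the pseudo-inverse of $H$. The Hölder seminorm is $[F]_s=\sup_{z\ne z'}\|F(z)-F(z')\|/\|z-z'\|^s$. The type-2 Wasserstein distance is $W_2$. Distributions are identified with their densities when these exist, and $\gamma$ is the standard normal density on $\mathbb R$.

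## 2 Problem Formulation

Let $y=Hx+w$, where $x\in\mathbb R^n$, $w\in\mathbb R^m$, and $H$ has full row rank. An estimator is a Borel map $f:\mathbb R^m\to\mathbb R^n$. For a joint distribution $P$ of $(x,w)$ with finite second moments, put
$$\ell_f(x,w)=\|f(Hx+w)-x\|^2,\qquad \mathrm{mse}(f,P)=\int\ell_f\,dP,\qquad \mathrm{mmse}(P)=\inf_f\mathrm{mse}(f,P).$$
We will often use the identity
$$\mathrm{mse}(f,P)-\mathrm{mmse}(P)=E\,\|f(y)-E[x\mid y]\|^2.\tag{2}$$

Given nominal densities $\hat p,\hat q$ and radii $\rho_x,\rho_w>0$, let $\rho=\max\{\rho_x,\rho_w\}$ and
$$\mathbb B=\{P_x\times P_w:\ W_2(P_x,\hat p)\le\rho_x,\ W_2(P_w,\hat q)\le\rho_w\}.$$
The robust estimation problem and its dual have the values
$$V(\rho_x,\rho_w)=\inf_f\sup_{P\in\mathbb B}\mathrm{mse}(f,P),\qquad L(\rho_x,\rho_w)=\sup_{P\in\mathbb B}\mathrm{mmse}(P).\tag{WDRE}$$
A saddle point is a pair $(f^*,P^*)$ with $P^*\in\mathbb B$ such that
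$$\mathrm{mse}(f^*,P)\le\mathrm{mse}(f^*,P^*)\le\mathrm{mse}(f,P^*)\quad\text{for all }f\text{ and all }P\in\mathbb B.$$
If one exists, the duality gap $V-L\ge0$ vanishes.

For a pair of densities $(p,q)$ with $q>0$, the density of $y$ and the Bayes estimator are
$$D(y)=\int p(x)q(y-Hx)\,dx,\qquad g(y)=\frac1{D(y)}\int x\,p(x)q(y-Hx)\,dx.$$
The *conditional risks* of an estimator $f$ under $(p,q)$ are
$$\phi(x)=\int\ell_f(x,w)q(w)\,dw,\qquad \psi(w)=\int\ell_f(x,w)p(x)\,dx.$$
We write $\hat\phi,\hat\psi$ for the conditional risks of the nominal Bayes estimator under $(\hat p,\hat q)$.

For $s\in(0,1]$ and $K,M\ge1$, let $\mathcal D_s(K,M)$ be the class of pairs that satisfy the following assumption.

**Assumption 1.**

i) The density $\hat p$ vanishes outside $B_K$, and $\hat p\le K$, $[\hat p]_s\le M$.

ii) The density $\hat q$ is positive, has a finite second moment, and satisfies
$$|\log\hat q(w)-\log\hat q(w')|\le\min\{K,\ M\|w-w'\|^s\}\quad\text{for }\|w-w'\|\le1.$$

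iii) There is a ball $B\subseteq B_K$ on which $\hat p\ge1/K$ and for which $\min_{t\in\mathbb R}\int_B|\hat\phi-t|\ge1/K$. The same holds for $(\hat q,\hat\psi)$.

**Remark.** For a pair satisfying i) and ii), condition iii) holds after enlarging $K$, unless $\hat\phi$ is locally constant on $\{\hat p>0\}$.

Indeed, $\hat\psi$ is never constant. If $w$ is uniform on a large ball, then $(x,y)$ is close in total variation to an independent pair. The average of $\hat\psi$ over that ball is therefore at least $\operatorname{Tr}\operatorname{Cov}(x)-o(1)$. Its average under $\hat q$ is the nominal MMSE, which is strictly less than $\operatorname{Tr}\operatorname{Cov}(x)$.

For logistic noise, or Student noise with finite variance, $\hat\phi$ is real analytic and unbounded. Every compactly supported Hölder prior density is then covered.

## 3 The Existence of a Saddle Point for Smooth Nominal Densities

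In this section, we first show that the Bayes estimator inherits the smoothness of both densities. We then find a distribution that is least favorable for its own smoothed Bayes estimator. The positive constants $c,C$ may change from line to line and depend only on $H,s,K$.

### 3.1 The Regularity of the Bayes Estimator

Fix an even smooth probability density $\zeta$ supported in the unit ball of $\mathbb R^m$. For $0<h\le1$, put
$$\zeta_h=h^{-m}\zeta(\cdot/h),\qquad a=Mh^s,\qquad N=Mh^{s-1}\ge1.$$

**Lemma 3.1.** *Suppose that $(p,q)$ satisfies i) and ii). Let $f=g*\zeta_h$, and let $\phi,\psi$ be its conditional risks under $(p,q)$. Then*
$$\|f\|\le K,\qquad\|f-g\|\le Ca^2,\qquad\|\nabla f\|\le CN,\qquad\|\nabla^2f\|\le CN^2.\tag{3}$$
*For $x\in B_{K+1}$ and all $w,u,v$,*
$$\ell_f(x+u,w+v)\le\ell_f(x,w)+\nabla_x\ell_f(x,w)\cdot u+\nabla_w\ell_f(x,w)\cdot v+CN^2(\|u\|^2+\|v\|^2).\tag{4}$$
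*On $B_{K+1}$,*
$$\|\nabla\phi\|\le CN,\qquad\|\nabla^2\phi\|\le CN^2,\qquad[\nabla^2\phi]_s\le CMN^2,\tag{5}$$
*and $\psi$ satisfies the same bounds on $\mathbb R^m$. If $s=1$, all conclusions also hold for $f=g$ and $N=M$, with $\nabla^2f$ understood almost everywhere.*

**Proof.** Write $\Delta_kF=F(\cdot+k)-F$, with $\|k\|\le1$. By ii), the values of $q$ at points a bounded distance apart are comparable. Thus $cq\le D\le Cq$ and $|\Delta_kq|\le CM\|k\|^sq$.

Let $I(y)=\int\tau(x)p(x)q(y-Hx)\,dx$, where $\tau$ is $1$ or a coordinate of $x$. Since $HH^\dagger k=k$, a translation of $y$ can be placed on either density. In particular,
$$\Delta_k^2I(y)=\int\Delta_{H^\dagger k}(\tau p)(x)\,(\Delta_kq)(y-Hx)\,dx.$$
It follows that
$$|\Delta_kI|\le CM\|k\|^sq,\qquad|\Delta_k^2I|\le CM^2\|k\|^{2s}q.$$
These bounds apply to $D$ and to each coordinate of $gD$. We also have $\|g\|\le K$ and
$$\Delta_k(gD)=(\Delta_kg)\,D(\cdot+k)+g\,\Delta_kD,$$
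$$\Delta_k^2(gD)=(\Delta_k^2g)\,D(\cdot+2k)+2(\Delta_kg)\,(\Delta_kD)(\cdot+k)+g\,\Delta_k^2D.$$
Therefore $\|\Delta_kg\|\le CM\|k\|^s$ and $\|\Delta_k^2g\|\le CM^2\|k\|^{2s}$.

The first estimate gives the bound on $\nabla f$, because $\int\nabla\zeta_h=0$. By evenness, $f-g$ and $\nabla^2f$ are the integrals of
$$\tfrac12\big(g(y+k)+g(y-k)-2g(y)\big)$$
against $\zeta_h(k)$ and $\nabla^2\zeta_h(k)$, respectively. This proves (3).

For (4), put $y=Hx+w$, $e_0=f(y)-x$ and $e_1=f(y+Hu+v)-f(y)-u$. We have $\|e_0\|\le C$ and $\|e_1\|\le CN(\|u\|+\|v\|)$. Moreover, $e_1$ differs from its linear part in $(u,v)$ by at most $CN^2(\|u\|^2+\|v\|^2)$. Expanding $\|e_0+e_1\|^2$ gives (4).

The first two bounds in (5) follow by differentiating under the integral. Each second derivative of $\ell_f$ has the form $\Theta(x,Hx+w)$, where $\Theta(x,y)$ is affine in $x$ with coefficients bounded by $CN^2$. The entries of $\nabla^2\phi(x)$ and $\nabla^2\psi(w+k)$ thus have the forms
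$$\int\Theta(x,y)\,q(y-Hx)\,dy\qquad\text{and}\qquad\int\Theta(x-H^\dagger k,Hx+w)\,p(x-H^\dagger k)\,dx.$$
Their Hölder bounds follow from those of $q$ and $p$, respectively.

If $s=1$, then $N=M$ does not depend on $h$. The last assertion follows by letting $h\to0$ and applying the Arzelà–Ascoli theorem. ∎

For $0<\sigma\le1$, call a pair of densities $(p_1,q_1)$ *$\sigma$-close* to $(p,q)$ if $p_1$ vanishes outside $B_{K+1}$ and
$$\|p_1-p\|_\infty\le\sigma,\qquad\|\log q_1-\log q\|_\infty\le\sigma.$$

**Lemma 3.2.** *Let $(p_1,q_1)$ be $\sigma$-close to $(p,q)\in\mathcal D_s(K,M)$, with observation density $D_1$ and Bayes estimator $g_1$. Then $|D_1-D|\le C\sigma D$ and $\|g_1-g\|_\infty\le C\sigma$.*

*Moreover, there is $\sigma_0\in(0,1]$, depending only on $H$ and $K$, with the following property. If $\sigma\le\sigma_0$ and $\|f-g_1\|_\infty\le\sigma_0$, then $(p_1,q_1)$ and the conditional risks of $f$ under it satisfy iii) with $2K$ in place of $K$.*

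**Proof.** Each integral $I(y)$ in the previous proof changes by at most $C\sigma q(y)$, and $D,D_1\ge cq$. This gives the first two bounds. On $B_K$, the conditional risks of $f$ under $(p_1,q_1)$ then differ from those of $g$ under $(p,q)$ by at most $C\sigma_0$. For small $\sigma_0$, condition iii) holds on the same balls with the constant $2K$. ∎

### 3.2 A Sufficient Condition and a Bound on the Duality Gap

Fix $(\hat p,\hat q)\in\mathcal D_s(K,M)$. Let $\mathcal C$ consist of the pairs of densities that are $\sigma_0$-close to $(\hat p,\hat q)$ and satisfy
$$[p]_s\le4M,\qquad q(w')\le e^{4M\|w-w'\|^s}q(w)\quad\text{for }\|w-w'\|\le1.$$
This set is nonempty and convex. By the Arzelà–Ascoli theorem and dominated convergence, it is compact in $L^1\times L^1$, and convergence in it is also locally uniform. Its members satisfy i) and ii) with constants $(K+2,4M)$, so Lemma 3.1 applies uniformly on $\mathcal C$.

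**Lemma 3.3.** *There are constants $a_0,c_1>0$, depending only on $H,s,K$, with the following property. If $a\le a_0$ and $\rho\le\max\{c_1N^{-2},a^2/N\}$, then some $(p,q)\in\mathcal C$ has $p\times q\in\mathbb B$, and its smoothed Bayes estimator $f=g*\zeta_h$ satisfies*
$$\sup_{P\in\mathbb B}\mathrm{mse}(f,P)\le\mathrm{mse}(f,p\times q)+Ca^4.$$
*If $\rho\le c_1N^{-2}$, the term $Ca^4$ can be omitted.*

**Proof.** For $(p,q)\in\mathcal C$, let $f,\phi,\psi$ be as in Lemma 3.1. Choose $a_0\le1$ so small that (3) gives $\|f-g\|_\infty\le\sigma_0$. Lemma 3.2 and the $L^1$ Poincaré inequality on a ball give a constant $\kappa>0$ such that
$$\|\nabla\phi\|_{L^2(p)}\ge\kappa,\qquad\|\nabla\psi\|_{L^2(q)}\ge\kappa.\tag{6}$$

**Step 1:** We construct a map from $\mathcal C$ to itself.

Let $\epsilon_0=c_0N^{-2}$, where $c_0$ is a small constant. Define
$$\epsilon_x=\min\left\{\epsilon_0,\frac{\rho_x}{\|\nabla\phi\|_{L^2(p)}}\right\},\qquad U_x(x)=x-\epsilon_x\nabla\phi(x)\quad(x\in B_{K+1}).$$
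Define $\epsilon_w$ and $U_w$ on $\mathbb R^m$ in the same way from $\rho_w,\psi,q$. By (5), each of the two maps satisfies
$$\|U-\mathrm{id}\|\le Cc_0/N,\qquad\|\nabla U-I\|\le Cc_0,\qquad[\nabla U]_s\le Cc_0M.$$
For small $c_0$, the contraction principle shows that $U_w$ is a diffeomorphism of $\mathbb R^m$. It also shows that $U_x$ is injective and that its image contains $B_K$. Hence
$$p^+=(\hat p\circ U_x)\det\nabla U_x,\qquad q^+=(\hat q\circ U_w)\det\nabla U_w$$
are probability densities. Here $p^+$ vanishes near the boundary of $B_{K+1}$ and is extended by zero.

Since $MN^{-s}=a^{1-s}\le1$, we have
$$\|p^+-\hat p\|_\infty+\|\log q^+-\log\hat q\|_\infty\le CM(c_0/N)^s+Cc_0\le Cc_0^s.$$
Furthermore, $[p^+]_s\le M(1+Cc_0)$. For $\|w-w'\|\le1$, we apply ii) to the two halves of the segment from $U_w(w)$ to $U_w(w')$ and obtain
$$|\log q^+(w)-\log q^+(w')|\le M(2+Cc_0)\|w-w'\|^s.$$
Thus $(p^+,q^+)\in\mathcal C$ when $c_0$ is small.

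The map $(p,q)\mapsto(p^+,q^+)$ is continuous. Along a convergent sequence in $\mathcal C$, the Bayes estimators converge pointwise and boundedly. Since $h$ is fixed, so do $f$ and its first two derivatives. Dominated convergence then gives convergence of the first two derivatives of $\phi,\psi$, of the numbers $\epsilon_x,\epsilon_w$, and of $(p^+,q^+)$ in $L^1\times L^1$.

Schauder's theorem provides a fixed point $(p,q)$. There $U_x$ and $U_w$ transport $p$ and $q$ to $\hat p$ and $\hat q$. Therefore
$$W_2(p,\hat p)\le r_x:=\epsilon_x\|\nabla\phi\|_{L^2(p)}\le\rho_x,$$
and likewise $W_2(q,\hat q)\le r_w:=\epsilon_w\|\nabla\psi\|_{L^2(q)}\le\rho_w$. Thus $p\times q\in\mathbb B$.

**Step 2:** We compare the fixed point with any $P=P_x\times P_w\in\mathbb B$.

Choose $x\sim p$ and $u$ so that $(U_x(x),x+u)$ is an optimal coupling of $\hat p$ and $P_x$. Choose $(w,v)$ in the same way, independently of $(x,u)$. Expanding $E\|u+\epsilon_x\nabla\phi(x)\|^2\le\rho_x^2$ gives
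$$E[\nabla\phi(x)\cdot u]\le\frac{\rho_x^2-r_x^2-E\|u\|^2}{2\epsilon_x}.\tag{7}$$
By independence, the left side equals $E[\nabla_x\ell_f(x,w)\cdot u]$. The corresponding statements hold for $v$.

Take expectations in (4). For small $c_0$, the negative terms from (7) absorb the quadratic remainder. We obtain
$$\mathrm{mse}(f,P)\le\mathrm{mse}(f,p\times q)+\frac{\rho_x^2-r_x^2}{2\epsilon_x}+\frac{\rho_w^2-r_w^2}{2\epsilon_w}.$$
Each fraction vanishes unless its $\epsilon$ equals $\epsilon_0$. Their sum is therefore at most $\rho^2N^2/c_0$, which is at most $Ca^4$ if $\rho\le a^2/N$. If $\rho\le\kappa c_0N^{-2}$, then (6) gives $r_x=\rho_x$ and $r_w=\rho_w$, so both fractions vanish. We take $c_1=\kappa c_0$. ∎

**Theorem 3.4.** *Suppose that $H$ has full row rank and $(\hat p,\hat q)\in\mathcal D_s(K,M)$.*

*(a) If $s=1$ and $\rho\le c_1M^{-2}$, then (WDRE) has a saddle point. Here $c_1$ depends only on $H$ and $K$.*

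*(b) If $s<1$ and $\rho\le1$, then $V-L\le C_M\rho^{\theta(s)}$, where $C_M$ depends only on $H,s,K,M$.*

**Proof.** (a) Here $N=M$. Apply Lemma 3.3 along a sequence $h_k\to0$. The resulting pairs and estimators satisfy
$$\mathrm{mse}(f_k,P)\le\mathrm{mse}(f_k,p_k\times q_k)\quad\text{for all }P\in\mathbb B.$$
Pass to a subsequence with $(p_k,q_k)\to(p,q)$ in $\mathcal C$. Lower semicontinuity of $W_2$ gives $p\times q\in\mathbb B$. By (3), $f_k$ converges pointwise and boundedly to the Bayes estimator $g$ of $(p,q)$. The inequality passes to the limit, so $(g,p\times q)$ is a saddle point.

(b) Under the conditions of Lemma 3.3, equations (2) and (3) give
$$V\le\mathrm{mmse}(p\times q)+Ca^4\le L+CM^4h^{4s}.$$
The condition on the radii reads $\rho\le\max\{c_1M^{-2}h^{2-2s},\,Mh^{1+s}\}$. For small $\rho$, both conditions are met by taking $h$ to be a constant multiple of $\rho^{1/\min\{2-2s,\,1+s\}}$. This gives the exponent
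$$\frac{4s}{\min\{2-2s,\,1+s\}}=\theta(s).$$
For the remaining $\rho\le1$, the estimator $f=0$ gives $V\le(K+1)^2$. ∎

## 4 Nominal Densities Without a Saddle Point

Throughout this section, $m=n=1$ and $H=1$. We write $y=x+w$ and $z=x-w$.

The construction adds oscillations of amplitude $a$, at nearly equal frequencies, to both densities. Together they create an oscillation of amplitude $a^2$ in the posterior mean, which lowers the MMSE by order $a^4$. Nature can almost cancel this gain by tossing one coin that changes both densities. We show that no product distribution can do so at a comparable transport cost.

The coin plays the role of the sign change of the means in [1, Theorem 4.1]. The obstruction for product distributions is a high-frequency form of the classical description of linear regression by a differential equation for characteristic functions [10].

### 4.1 Admissible Pairs

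**Lemma 4.1.** *There is an absolute constant $\mu\in(0,1)$ with the following property. Let $F,G$ be holomorphic and bounded by $4$ on the strip $|\operatorname{Im}t|<1$, and suppose that*
$$|F(4)|,\,|G(-4)|\ge\tfrac13,\qquad|F(-4)|,\,|G(4)|\le\tfrac16.$$
*Then $|F'(t)G(t)-F(t)G'(t)|\ge2\mu$ for some $t\in[-1,1]$.*

**Proof.** Otherwise, Montel's theorem gives a pair that satisfies the hypotheses and whose Wronskian vanishes on $[-1,1]$. The Wronskian then vanishes on the strip, so $F$ and $G$ are linearly dependent. This contradicts $|F(4)G(-4)|>|F(-4)G(4)|$. ∎

Fix the absolute constants
$$\delta=2e^{-15/2},\qquad\eta=\mu^2/64,\qquad\lambda=40\delta^2/\mu^2.$$
Let $(p,q)$ belong to some class $\mathcal D_1(K,M)$, with Bayes estimator $g$ and observation density $D$. We call it *admissible* if there is $\chi\in C_c^\infty(\mathbb R)$, with $0\le\chi\le\gamma$ and $\int\chi\ge0.9$, for which the following hold.

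- **(B1)** $p>0$ on the support of $\chi$, and $\int\chi^2/p<2$, $\int\chi^2/q<2$.
- **(B2)** $\int e^{2|x|}p(x)\,dx<16$ and $\int e^{2|w|}q(w)\,dw<16$.
- **(B3)** $\sup_ye^{-|y|}|g(y)-y/2|<\eta$.
- **(B4)** $\int|R|^2/D<\eta$, where, with $z=2x-y$,
$$R(y)=\int(x-g(y))\,\chi(x)\chi(y-x)\,\big(e^{4iz}+\delta^2e^{-iz}\big)\,dx.$$

**Lemma 4.2.** *There are admissible pairs arbitrarily close to $(\gamma,\gamma)$, both uniformly and in $W_2$.*

**Proof.** For $(\gamma,\gamma)$, we have $g(y)=y/2$, and $z\sim\mathcal N(0,2)$ is independent of $y$. Also, $E[\frac z2e^{itz}]=ite^{-t^2}$. Thus the choice $\chi=\gamma$ would give
$$R(y)=iD(y)\,(4e^{-16}-\delta^2e^{-1})=0.$$
Whenever $0\le\chi\le\gamma$, we have $|R|\le D\,E|z|$. By dominated convergence, we can fix a cutoff $\chi$ of $\gamma$ for which $(\gamma,\gamma)$ satisfies (B4). This pair also satisfies (B1)–(B3), since $\int e^{2|x|}\gamma\le2e^2<16$.

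For $j\ge3$, let $p_j$ be proportional to $(\gamma-\gamma(j))_+$. Let $q_j$ be proportional to the function equal to $e^{-w^2/2}$ for $|w|\le j$ and to $e^{j^2/2-j|w|}$ elsewhere. Each pair satisfies i) and ii) with $s=1$ and suitable constants. Both sequences converge uniformly to $\gamma$ and are dominated by a multiple of $e^{-3|\cdot|}$. They therefore converge in $W_2$, and $D_j\to\gamma*\gamma$ and $g_j\to y/2$ locally uniformly.

The densities are even and unimodal. For $y\ge0$,
$$g_j(y)D_j(y)=\int_0^\infty x\,p_j(x)\,[q_j(y-x)-q_j(y+x)]\,dx\ge0.$$
Exchanging the two variables gives $y-g_j(y)\ge0$. Hence $|g_j(y)|\le|y|$ for all $y$, and (B1)–(B4) hold for large $j$.

Finally, both conditional risks converge pointwise to $t\mapsto(t^2+1)/4$, by dominated convergence. For large $j$ they are nonconstant on $[-1,1]$, so iii) holds with a sufficiently large $K$. ∎

### 4.2 An Oscillating Perturbation

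Fix an admissible pair $(p,q)\in\mathcal D_1(K,M)$ and its cutoff $\chi$. Let $\ell=\ell_g$, and let $\phi,\psi$ be the conditional risks of $g$ under $(p,q)$. Lemma 3.1 applies to these functions with $s=1$.

We now treat $N\ge1$ and $a\in(0,1]$ as free parameters, and put
$$\xi=N/a,\qquad b=a/\xi=a^2/N,\qquad\epsilon=\lambda/N^2.$$
In this subsection, constants in $O(\cdot)$ depend only on $(p,q,\chi)$. The notation $o(\cdot)$ refers to $N\to\infty$ and $a\to0$, with no relation imposed between them. Note that $\xi\to\infty$, $b=o(a^2)$ and $\xi^{-2}\le b$.

For $|t|\le4$, define
$$\Pi_t(x)=b\,\frac{d}{dx}\big[\chi(x)\sin((\xi+t)x)\big]=a\chi(x)\cos((\xi+t)x)+O(b),\tag{8}$$
and let
$$\tilde p=p+\Pi_4,\qquad\tilde q=q+\Pi_{-4}.$$
By (B1), these are probability densities when $N$ is large and $a$ is small. **The nominal densities $\hat p,\hat q$ are the images of $\tilde p,\tilde q$ under the maps**
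$$U_x=\mathrm{id}-\epsilon\phi',\qquad U_w=\mathrm{id}-\epsilon\psi'.$$
Put $r_x=\epsilon\|\phi'\|_{L^2(\tilde p)}$ and $r_w=\epsilon\|\psi'\|_{L^2(\tilde q)}$. Define
$$\rho_x^-=(r_x^2+3\delta^2b^2)^{1/2},\qquad\rho_x^+=(r_x^2+4\delta^2b^2)^{1/2},$$
and define $\rho_w^\pm$ likewise. All four radii are $O(N^{-2}+b)$.

We use the following case of the Benamou–Brenier formula [11], obtained from the linear path between two densities. If $p_0,p_1$ have finite second moments and $p_1-p_0=\Phi'$ with $\Phi\in C_c^\infty(\mathbb R)$, then
$$W_2^2(p_0,p_1)\le\int\frac{\Phi^2}{\min\{p_0,p_1\}}.\tag{9}$$

**Lemma 4.3.** *Let $N$ be sufficiently large and $a$ sufficiently small. Then each of $\hat p-p$ and $\log\hat q-\log q$ has the form $E_1+E_2$, where $E_1$ does not depend on $a$ and*
$$\|E_1\|_\infty=O(N^{-2}),\quad[E_1]_1=O(1),\qquad\|E_2\|_\infty=O(a),\quad[E_2]_1=O(N).$$
*Moreover, $W_2(\hat p,p)+W_2(\hat q,q)=O(N^{-2}+b)$, and $(\hat p,\hat q)$ is admissible. For a constant $C_1$ depending only on $(p,q,\chi)$,*
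$$(\hat p,\hat q)\in\mathcal D_s\big(2K,\ C_1(1+a^{1-s}N^s)\big)\quad\text{for all }s\in(0,1].\tag{10}$$

**Proof.** Let $T_x,T_w$ be the inverses of $U_x,U_w$, with $U_x$ restricted to $B_{K+1}$. By (5), each satisfies
$$\|T-\mathrm{id}\|_\infty+\|T'-1\|_\infty+[T']_1=O(N^{-2}).$$
The required decompositions are
$$\hat p-p=\big[(p\circ T_x)T_x'-p\big]+(\Pi_4\circ T_x)T_x',$$
$$\log\hat q-\log q=\big[\log q\circ T_w-\log q+\log T_w'\big]+\log(1+\Pi_{-4}/q)\circ T_w.$$
Their bounds follow from $\|\Pi_t\|_\infty=O(a)$ and $[\Pi_t]_1=O(N)$. The Wasserstein bound follows from (9) and the triangle inequality.

The new pair is $o(1)$-close to $(p,q)$. By Lemma 3.2, it satisfies iii) with $2K$, and the strict inequalities (B1)–(B4) persist. Finally, (10) follows from $[E]_s\le(2\|E\|_\infty)^{1-s}[E]_1^s$. ∎

The next lemma is the main step of the construction.

**Lemma 4.4.** *If $N$ is sufficiently large and $a$ sufficiently small, then the nominal pair $(\hat p,\hat q)$ satisfies*
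$$V(\rho_x^-,\rho_w^-)-L(\rho_x^+,\rho_w^+)\ge\eta a^4.$$

**Proof.** Put $\nu=\mathrm{mse}(g,\tilde p\times\tilde q)$. Steps 1 and 2 show that $V(\rho_x^-,\rho_w^-)\ge\nu-\eta a^4$. Steps 3 and 4 show that $L(\rho_x^+,\rho_w^+)\le\nu-2\eta a^4$.

**Step 1:** We exhibit two feasible product distributions.

Let
$$p_\pm=\tilde p\pm\delta\Pi_{-1},\qquad q_\pm=\tilde q\pm\delta\Pi_1.$$
These are densities. Both they and $\tilde p,\tilde q$ are at least $1-o(1)$ times the corresponding density $p$ or $q$. By (9) and (B1), there is a coupling $x\sim\tilde p$, $x+u\sim p_\pm$ with $Eu^2\le2\delta^2b^2$. Taylor's formula gives
$$E[\phi'(x)u]=\pm\delta\int\phi\,\Pi_{-1}+O(b^2)=\mp\delta b\int\phi'\chi\sin((\xi-1)x)\,dx+O(b^2).$$
By (5), $\phi'\chi$ has a Lipschitz derivative. Two integrations by parts show that the last integral is $O(\xi^{-2})=O(b)$. Hence
$$W_2^2(p_\pm,\hat p)\le E(u+\epsilon\phi'(x))^2\le r_x^2+2\delta^2b^2+O(\epsilon b^2)\le(\rho_x^-)^2.$$
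The same argument applies to $q_\pm$.

The worst-case error of any estimator is at least its average error under $p_+\times q_+$ and $p_-\times q_-$. Thus $V(\rho_x^-,\rho_w^-)\ge\mathrm{mmse}(\pi)$, where $\pi$ is their equal mixture:
$$\pi(x,w)=\tilde p(x)\tilde q(w)+\delta^2\Pi_{-1}(x)\Pi_1(w).$$

**Step 2:** We show that $g$ is almost the Bayes estimator of $\pi$.

The derivative $\partial_x\partial_w\ell$ is bounded for $|x|\le K+1$. One integration by parts in each variable therefore gives
$$\mathrm{mse}(g,\pi)=\nu+O(b^2)=\nu+o(a^4).$$
The density of $y$ under $\pi$ is at least $(1-o(1))D$. By (2),
$$\mathrm{mse}(g,\pi)-\mathrm{mmse}(\pi)\le(1+o(1))\int\frac{Z^2}D,\qquad Z(y)=\int(x-g(y))\,\pi(x,y-x)\,dx.$$

We expand $\pi$ and estimate the contribution of each term to $Z$.

- The term $p(x)q(w)$ contributes zero, by the definition of $g$.
- The term $\Pi_4(x)q(w)$ contributes $O(b)D(y)$. This follows by one integration by parts, since $\log q$ is Lipschitz and $D$ is comparable to $q$.
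- The term $p(x)\Pi_{-4}(w)$ contributes $O(b)$, since $p$ is Lipschitz.
- For the two remaining terms, with $t=4$ and $t=-1$, equation (8) gives
$$\Pi_t(x)\Pi_{-t}(w)=\tfrac12a^2\chi(x)\chi(w)\big[\cos(\xi y+tz)+\cos(\xi z+ty)\big]+O(ab).$$
At fixed $y$, the second cosine oscillates in $x$ with frequency $2\xi$ and contributes $O(a^2/\xi)$. The first cosines together contribute $\frac12a^2\operatorname{Re}(e^{i\xi y}R(y))$.

The contributions in the last two items are supported in a fixed compact set, on which $D$ is bounded below. Consequently,
$$Z=\tfrac12a^2\operatorname{Re}(e^{i\xi y}R)+o(a^2)\quad\text{in }L^2(dy/D).$$
By (B4), $\mathrm{mmse}(\pi)\ge\nu-(\eta/4+o(1))a^4\ge\nu-\eta a^4$.

**Step 3:** We dispose of product distributions far from $\tilde p\times\tilde q$.

Let $P=P_x\times P_w$ be feasible for the radii $(\rho_x^+,\rho_w^+)$. All estimates below are uniform in $P$. As in Lemma 3.3, choose independent pairs $(x,u)$ and $(w,v)$ with $x\sim\tilde p$, $w\sim\tilde q$ and $(x+u,w+v)\sim P$, such that
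$$E[\phi'(x)u]\le\frac{4\delta^2b^2-Eu^2}{2\epsilon},\qquad E[\psi'(w)v]\le\frac{4\delta^2b^2-Ev^2}{2\epsilon}.$$
Put $S=Eu^2+Ev^2$. One integration by parts gives
$$\int\partial_x\ell(x,w)\,\tilde q(w)\,dw=\phi'(x)+O(b),\qquad\int\partial_w\ell(x,w)\,\tilde p(x)\,dx=\psi'(w)+O(b),$$
uniformly for $|x|\le K$ and $w\in\mathbb R$. Using (4) and $\epsilon\to0$, we obtain
$$\mathrm{mse}(g,P)\le\nu+\frac{8\delta^2b^2-S}{2\epsilon}+O(S+b^2)\le\nu+\frac{20\delta^2b^2-S}{4\epsilon}.$$
Since $b^2/\epsilon=a^4/\lambda$, this reads
$$\mathrm{mse}(g,P)\le\nu+\frac{\mu^2a^4}{160}\left(20-\frac S{\delta^2b^2}\right).\tag{11}$$
If $S\ge25\delta^2b^2$, then $\mathrm{mmse}(P)\le\nu-\mu^2a^4/32=\nu-2\eta a^4$, as required.

**Step 4:** We show that $g$ can be improved under $P$ if $S<25\delta^2b^2$.

For $t\in[-1,1]$, let
$$\Gamma(x,w)=(x-g(x+w))\,e^{i(\xi+t)(x+w)}.$$
Conditioning on the observation and using the Cauchy–Schwarz inequality and (2) gives
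$$\mathrm{mse}(g,P)-\mathrm{mmse}(P)\ge\left|\int\Gamma\,dP\right|^2.\tag{12}$$

Put $\bar u=u\mathbf 1_{\{|u|\le1\}}$ and $\bar v=v\mathbf 1_{\{|v|\le1\}}$. Since $g$ and $x$ are bounded,
$$\int\Gamma\,dP=E\,\Gamma(x+\bar u,w+\bar v)+O(S).$$
Let $A_x$ be the distribution function of $x+\bar u$ minus that of $p$. Define $A_w$ in the same way from $w+\bar v$ and $q$. Then $A_x$ is supported in $B_{K+1}$, and
$$A_x(x)=b\chi(x)\sin((\xi+4)x)+\tilde A_x(x),\qquad A_w(w)=b\chi(w)\sin((\xi-4)w)+\tilde A_w(w).$$
Here $\tilde A_x$ is the difference of the distribution functions of $x+\bar u$ and $x$. By (B2),
$$\int e^{|x|}|\tilde A_x(x)|\,dx\le E\big[|\bar u|\,e^{|x|+1}\big]\le4e\sqrt S\le20e\delta b<0.07\,b.\tag{13}$$
The same bound holds for $\tilde A_w$. Since $\int e^{|x|}\gamma\le2\sqrt e$, the functions
$$\alpha(x)=e^{i\xi x}A_x(x)/b,\qquad\beta(w)=e^{i\xi w}A_w(w)/b$$
satisfy
$$\int e^{|x|}|\alpha(x)|\,dx<4,\qquad\int e^{|w|}|\beta(w)|\,dw<4.\tag{14}$$

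By independence, we may integrate by parts in each variable separately:
$$E\,\Gamma(x+\bar u,w+\bar v)=\iint\Gamma\,pq-\iint\partial_x\Gamma\,A_xq-\iint\partial_w\Gamma\,pA_w+\iint\partial_x\partial_w\Gamma\,A_xA_w.$$
The first term vanishes by the definition of $g$. To bound the next two, write
$$\int\Gamma q\,dw=\int(x-g(y))\,e^{i(\xi+t)y}\,q(y-x)\,dy,$$
$$\int\Gamma p\,dx=\int(y-w-g(y))\,e^{i(\xi+t)y}\,p(y-w)\,dy.$$
Their derivatives, in $x\in B_{K+1}$ and in $w\in\mathbb R$ respectively, are $O(1)$, because the exponential is not differentiated. The second and third terms are therefore $O(b)$.

In the last term,
$$\partial_x\partial_w\Gamma=-\xi^2\Gamma+O(\xi),\qquad\xi^2b^2=a^2.$$
Altogether, uniformly in $t\in[-1,1]$,
$$\int\Gamma\,dP=-a^2\iint(x-g(y))\,e^{ity}\alpha(x)\beta(w)\,dx\,dw+o(a^2).\tag{15}$$

Let $F(t)=\int e^{itx}\alpha(x)\,dx$ and $G(t)=\int e^{itw}\beta(w)\,dw$. By (14), these functions are holomorphic and bounded by $4$ on $|\operatorname{Im}t|<1$. Replace $g(y)$ by $y/2$ in the double integral in (15). By (B3) and (14), this changes it by at most $16\eta\le\mu/4$. The resulting integral is
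$$\iint\frac{x-w}2\,e^{it(x+w)}\alpha(x)\beta(w)\,dx\,dw=\frac{F'(t)G(t)-F(t)G'(t)}{2i}.$$

It remains to check the other hypotheses of Lemma 4.1. We have
$$e^{i\xi x}\sin((\xi+4)x)=\tfrac i2\big(e^{-4ix}-e^{i(2\xi+4)x}\big).$$
Combining this with $\int(\gamma-\chi)\le0.1$ and (13) gives
$$\left|F(t)-\tfrac i2e^{-(t-4)^2/2}\right|\le0.05+0.07+o(1)\quad\text{for }t\in[-4,4].$$
The same estimate holds for $G$, with $(t+4)^2$ in the exponent. Thus Lemma 4.1 applies, and for some $t\in[-1,1]$,
$$\left|\int\Gamma\,dP\right|\ge(\mu-\mu/4-o(1))\,a^2\ge\mu a^2/2.$$
Equations (11) and (12) now yield
$$\mathrm{mmse}(P)\le\nu+\frac{\mu^2a^4}8-\frac{\mu^2a^4}4\le\nu-2\eta a^4.\qquad∎$$

### 4.3 The Optimality of the Radius and of the Exponent

**Theorem 4.5.** *Let $m=n=1$ and $H=1$. There is an absolute constant $K_0$ such that the following hold.*

*(a) For every $M\ge K_0$, some pair in $\mathcal D_1(K_0,M)$ has no saddle point at some radii $0<\rho_x,\rho_w\le K_0M^{-2}$.*

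*(b) For every $s\in(0,1)$, there is $c_s>0$ with the following property. For every sufficiently small $r>0$, some pair in $\mathcal D_s(K_0,K_0)$ satisfies $V-L\ge c_sr^{\theta(s)}$ at some radii $0<\rho_x,\rho_w\le r$.*

**Proof.** Fix one admissible pair, and use the radii $(\rho_x^+,\rho_w^+)$. Since $V$ is nondecreasing in the radii, Lemma 4.4 gives $V-L\ge\eta a^4$ at these radii.

For (a), take $N=M/(2C_1)$ and $a=N^{-1/2}$. These values are allowed when $M$ is large. By (10), the pair belongs to $\mathcal D_1(2K,M)$. Since $b=N^{-2}$, the radii are $O(M^{-2})$.

For (b), take $N=h^{s-1}$ and $a=h^s$, with $h$ small. By (10), the pair belongs to $\mathcal D_s(2K,2C_1)$. The radii are $O(h^{2-2s}+h^{1+s})$, and the gap is at least $\eta h^{4s}$. Choose $h$ to be a small constant multiple of $r^{1/\min\{2-2s,\,1+s\}}$. ∎

**Remark.** Theorems 3.4 and 4.5 determine two quantities in the scalar model, up to constant factors, for fixed $K\ge K_0$ and $M\geq K_0$.

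- The radius up to which every pair in $\mathcal D_1(K,M)$ has a saddle point is of order $M^{-2}$.
- For fixed $M$ and $s<1$, the supremum of the gap over $\mathcal D_s(K,M)$ and radii at most $r$ is of order $r^{\theta(s)}$ as $r\to0$.

### 4.4 One Nominal Pair Without a Saddle Point at Arbitrarily Small Radii

The pairs in Theorem 4.5 depend on the radius. Because the perturbed pair is again admissible, the construction can be repeated to give a single pair.

**Theorem 4.6.** *Let $m=n=1$, $H=1$ and $\varepsilon>0$. Let $\omega:(0,1]\to(0,\infty)$ be nondecreasing, with $\omega(t)/t\to\infty$ as $t\to0$. There are nominal densities $\hat p,\hat q$ with the following properties.*

*(a) Both are within $\varepsilon$ of $\gamma$, uniformly and in $W_2$.*

*(b) The density $\hat p$ has compact support, $\hat q$ is positive, and condition iii) holds for some constant. For some $C$ and all $0<|t-t'|\le1$,*
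$$|\hat p(t)-\hat p(t')|+|\log\hat q(t)-\log\hat q(t')|\le C\omega(|t-t'|).$$

*(c) There are positive radii $(\rho_{x,k},\rho_{w,k})\to(0,0)$ at each of which $V>L$. In particular, (WDRE) has no saddle point at these radii.*

**Proof.** Define
$$\|E\|_\omega=\|E\|_\infty+\sup_{0<|t-t'|\le1}\frac{|E(t)-E(t')|}{\omega(|t-t'|)}.$$
Since $\omega(t)/t\to\infty$, a family with bounded Lipschitz constants that tends uniformly to zero also tends to zero in this norm. Measure the distance between two pairs by
$$\|p-p_1\|_\omega+\|\log q-\log q_1\|_\omega+W_2(p,p_1)+W_2(q,q_1).$$
The construction of Section 4.2 can be made to move an admissible pair by an arbitrarily small distance. In Lemma 4.3, first choose $N$ large, which controls $E_1$ and the Wasserstein terms. Then keep $N$ fixed and choose $a$ small, which controls $E_2$.

By Lemma 4.2, choose an admissible pair $(p_0,q_0)\in\mathcal D_1(K,M)$ within $\varepsilon/2$ of $(\gamma,\gamma)$. Put $\tau_0=\min\{\varepsilon/2,\sigma_0\}$, where $\sigma_0$ comes from Lemma 3.2 for this pair.

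Given $(p_{k-1},q_{k-1})$, apply the construction to obtain an admissible pair $(p_k,q_k)$ and radii $\rho_{x,k}^\pm,\rho_{w,k}^\pm$ that satisfy Lemma 4.4. Choose the parameters so that

- the distance moved is at most $2^{-k}\min\{\tau_0,\dots,\tau_{k-1}\}$;
- the map $U_x$ moves points by at most $2^{-k}$;
- all four radii are at most $1/k$.

Let $\rho_{x,k}$ and $\rho_{w,k}$ be the midpoints of $[\rho_{x,k}^-,\rho_{x,k}^+]$ and $[\rho_{w,k}^-,\rho_{w,k}^+]$. Let $\tau_k>0$ be the smaller of the half-lengths of these two intervals.

All $p_k$ vanish outside $B_{K+1}$, and both $p_k-p_0$ and $\log q_k-\log q_0$ converge in $\|\cdot\|_\omega$. The limits $\hat p,\hat q$ are therefore probability densities with finite second moments, and the convergence also holds in $W_2$. The distance from $(\hat p,\hat q)$ to $(p_k,q_k)$ is at most $\tau_k$ for every $k\ge0$. Taking $k=0$ and using Lemma 3.2 proves (a) and (b).

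By the triangle inequality, the ball of radius $\rho_{x,k}$ about $\hat p$ contains the ball of radius $\rho_{x,k}^-$ about $p_k$. It is also contained in the ball of radius $\rho_{x,k}^+$ about $p_k$. The same holds for the noise. Writing $V_k,L_k$ for the values with nominal pair $(p_k,q_k)$, we conclude that
$$V(\rho_{x,k},\rho_{w,k})\ge V_k(\rho_{x,k}^-,\rho_{w,k}^-)>L_k(\rho_{x,k}^+,\rho_{w,k}^+)\ge L(\rho_{x,k},\rho_{w,k}).$$
This proves (c). ∎

**Remark.** Take $\omega(t)=t\log(e/t)$ and $\varepsilon$ small. The resulting pair satisfies Assumption 1 for every $s<1$, with suitable constants. Its variances are close to $1$, so (1) holds for all small radii. By Theorem 3.4(b), its duality gap decays faster than every power of $\rho$. Nevertheless, the gap is positive at arbitrarily small radii.

## 5 Conclusion

The small-radius theorem of [1] fails for some nominal densities arbitrarily close to the Gaussian. For full row rank $H$ and under Assumption 1, Lipschitz continuity restores a saddle point up to radii of order $M^{-2}$, while Hölder continuity bounds the gap by order $\rho^{\theta(s)}$. Scalar examples show that both orders are optimal and that no modulus with $\omega(t)/t\to\infty$ suffices for existence.

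The existence theorem does not cover Gaussian tails or discrete nominal distributions, and the constants in the lower bounds are not explicit. We also leave open whether one Hölder pair can lack a saddle point at all sufficiently small radii.
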